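# Minimax Over-parameterized Deep Regression on Arbitrary Supports with Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Jiao, Kang, Zhang and Zhou (2023) studied empirical risk minimization over arbitrarily wide norm-constrained ReLU networks. For a Lipschitz loss, a $\zeta$-Hölder target, exponential $\beta$-mixing and covariates on a $k$-dimensional cube or manifold, they obtained the rate $n^{-\zeta/(2\zeta+2k+2)}$. We keep their weight constraint, feed the network the binary digits of the covariate, and truncate its output at several levels. Up to logarithms, the minimizer then attains the rate

$$n^{-\min\{\zeta/k,\;1/2,\;b/(1+b)\}}$$

for every $\zeta$, every support with covering numbers $O(\varepsilon^{-k})$, and every mixing rate $t^{-b}$. This rate is minimax. The bound is free of the width and polynomial in the ambient dimension $d$.

We also determine when the two changes can be dropped. Suppose that a cube of side $R$ contains $O(R^s\varepsilon^{-k})$ cells of side $\varepsilon$ that meet the support. For $2\zeta<k$ and $4\le k<d$, the original estimator attains the minimax exponent if and only if $s\ge4$ and $b\ge1$. For $s\ge4$ we find its exact exponent for every $b$.

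**Keywords:** over-parameterization, Minkowski dimension, $\beta$-mixing, minimax rate, fitted Q-iteration

## 1 Introduction

Let $Z_i=(X_i,Y_i)\in[0,1]^d\times\mathbb R$ be a strictly stationary sequence, and let $\ell$ be a loss. Put

$$\mathcal R(f)=\mathbb E[\ell(f(X),Y)-\ell(0,Y)],\qquad \mathcal R_n(f)=\frac1n\sum_{i=1}^n[\ell(f(X_i),Y_i)-\ell(0,Y_i)].$$

Subtracting $\ell(0,Y)$ avoids moment conditions on $Y$. The target $f^*$ minimizes $\mathcal R$. We estimate it by minimizing $\mathcal R_n$ over networks whose width has no upper bound.

Feng et al. (2023, Theorem 10) control such networks by a product of layer norms and obtain the exponent $\zeta/(2\zeta+2d+2)$ for the excess risk. Their Theorem 17 replaces $d$ by the dimension of a smooth manifold.

Several later results are close to ours.

- The approximation theorem of Yang and Zhou (2023) raises the exponent to $\zeta/(d+3)$ when $\zeta<(d+3)/2$. The preprint arXiv:2612.20642 improves that approximation theorem by using a second hidden layer.
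- For the squared loss and independent data, Yang and Zhou (2024) reach the minimax rate in the ambient dimension with shallow networks, again for $\zeta<(d+3)/2$.
- Kohler et al. (2026) obtain nearly minimax squared-loss rates for logistic networks trained by gradient descent, on Lipschitz manifolds under exponential mixing.
- Rates governed by the Minkowski dimension are known for networks of restricted size (Nakada and Imaizumi, 2020; Nagler and Langer, 2026).
- The dependence exponent $b/(1+b)$ appears in the entropy bounds of Deb and Mukherjee (2024).

Our contributions are the following.

- We give a norm-constrained empirical risk minimizer of arbitrary width that is minimax, up to logarithms, for Lipschitz losses. This holds for every smoothness, Minkowski dimension and polynomial mixing rate (Theorems 8 and 10).
- For the unmodified estimator of Feng et al., we locate two sharp thresholds for minimax optimality. The support must be spread like a four-dimensional set, and the mixing exponent must be at least one (Theorem 9 and Corollary 11).

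### 1.1 Outlines

Section 2 defines the network classes. Section 3 states the approximation and statistical bounds, the oracle inequalities and the lower bounds. Section 4 treats fitted Q-iteration, and Section 5 records what remains open. The theorems are proved in Appendix A.

### 1.2 Notations

Write $\sigma(u)=u_+=\max\{u,0\}$ and $\chi(u)=\max\{-1,\min\{u,1\}\}$, and let $\|f\|_S=\sup_S|f|$. The $\epsilon_i$ are independent uniform signs, and $n\ge2$.

Let $\zeta=r+\omega$ with $r\in\mathbb N_0$ and $\omega\in(0,1]$. The class $\mathcal H^\zeta$ consists of the functions on $\mathbb R^d$ whose partial derivatives of order at most $r$ are bounded by one, and whose derivatives of order $r$ are $\omega$-Hölder with constant one for $\|\cdot\|_\infty$.

For $x\in[0,1]^d$, write $x_l=\sum_{i\ge1}2^{-i}x_{l,i}$ in binary, using the terminating expansion when there are two. Let $x^{[j]}$ be the truncation after $j$ digits. A *level-$j$ cell* is the set of points sharing one value of $x^{[j]}$.

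Unless stated otherwise, the positive constants $c,C$ depend only on $d,\zeta$ and the parameters $k,s,A,b,\bar\beta$ introduced below.

## 2 ReLU neural networks with constrained weights

Consider the networks $\psi(x)=W_Lz_L$, where $z_0=x$ and $z_{i+1}=\sigma(W_iz_i+v_i)$, with hidden widths at most $G$. Following Jiao et al. (2023) and Feng et al. (2023), let $\mathcal F(G,L,M)$ contain those with

$$\|W_L\|\prod_{i=0}^{L-1}\max\{\|(W_i,v_i)\|,1\}\le M,\tag{1}$$

where $\|\cdot\|$ is the largest $\ell^1$ norm of a row. We call $M$ the norm of the network. The next facts are from Sections 2 and 3 of Jiao et al. (2023); for (a) and (b), see also Lemmas 24 and 25 of Feng et al.

**Lemma 1.**

(a) *Every member of $\mathcal F(G,L,M)$ has a representation with $\|W_L\|\le M$ and all $\|(W_i,v_i)\|\le1$. The class increases with $G$, $L$ and $M$.*

(b) *Let $\psi_i\in\mathcal F(G_i,L_i,M_i)$. With width $G_1+G_2$ and depth $\max L_i$, the combination $c_1\psi_1+c_2\psi_2$ has norm $|c_1|M_1+|c_2|M_2$, and the pair $(\psi_1,\psi_2)$ has norm $\max M_i$. Also $\psi_2\circ\psi_1\in\mathcal F(\max G_i,L_1+L_2,M_2\max\{M_1,1\})$.*

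(c) *For every $K\in\mathbb N$, multiplication on $[-1,1]^{d+1}$ is approximated within $CK^{-2}$ by a member of $\mathcal F(CK,C,C)$.*

By (a) and homogeneity, if $\psi\in\mathcal F(G,L,M)$ is scalar then $|\psi|\in\mathcal F(\max\{G,2\},L+1,2M)$.

We study two classes. The *plain class* is that of Feng et al.:

$$\mathcal F^\circ=\{\chi\circ\psi:\ \psi\in\mathcal F(G,L,M),\ \psi:\mathbb R^d\to\mathbb R\}.$$

For the second class, fix $k>0$ and an integer $J\ge0$, and set

$$J'=(r+1)(J+1),\qquad p=dJ',\qquad a_j=3d^r2^{-j\zeta},\qquad e(x)=(x_{l,i})_{l\le d,\ i\le J'}\in\{0,1\}^p.$$

The *digit class* $\mathcal F^\sharp$ consists of the functions

$$x\mapsto\chi\Big(\sum_{j=0}^Ja_j\,\chi\big(2^{jk/2}\psi_j(e(x))\big)\Big),\qquad(\psi_0,\dots,\psi_J)\in\mathcal F(G,L,M).\tag{2}$$

Only $\psi$ is trained, and (1) is its only constraint. The map $e$ is a binary version of the positional encodings used in practice (Tancik et al., 2020).

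Let $\hat f_n^\circ$ and $\hat f_n^\sharp$ be any measurable minimizers of $\mathcal R_n$ over the two classes.

## 3 Error analysis

**Assumption 2.** *The loss is $\lambda$-Lipschitz in its first argument on $[-1,1]$, and $f^*\in\mathcal H^\zeta$. The $\beta$-mixing coefficients of $(Z_i)$ satisfy $\beta_t\le\bar\beta t^{-b}$, where $b>0$ and $\bar\beta\ge1$.*

Exponential mixing implies the last condition for every $b$. Throughout, put

$$h=\min\{1/2,\ b/(1+b)\}.$$

**Definition 3.** *Fix $A\ge16$, $k>0$ and $0\le s\le k$. A set $S\subset[0,1]^d$ belongs to $\mathcal S(k,s)$ if, whenever $0\le i\le j$, every level-$i$ cell contains at most $A2^{kj-si}$ level-$j$ cells that meet $S$.*

The case $s=0$ is the usual Minkowski covering condition. A larger $s$ prevents the occupied cells from crowding into a small region. For a suitable $A$, every compact $k$-dimensional Lipschitz manifold lies in $\mathcal S(k,k)$. The product of $[0,1]^4$ with any set in $\mathcal S(k-4,0)$ lies in $\mathcal S(k,4)$.

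For $k\le d$, define

$$\Delta=\begin{cases}0,&s\ge4,\\[2pt] \dfrac{(4-s)(d-k)}{d-s},&s<4\le d,\\[6pt] 4-k,&d<4,\end{cases}\qquad D=k+\Delta.$$

Then $D\ge4$ and $\mathcal S(k,s)\subset\mathcal S(D,4)$. In the middle case, this follows by taking the geometric mean of $A2^{kj-si}$ and the trivial bound $2^{d(j-i)}$, with weight $(d-4)/(d-s)$ on the former. For manifolds, $D=\max\{k,4\}$.

**Lemma 4.** *If $\hat f$ minimizes $\mathcal R_n$ over $\mathcal F$, then*

$$\mathcal R(\hat f)-\mathcal R(f^*)\le2\sup_{f\in\mathcal F}|\mathcal R_n(f)-\mathcal R(f)|+\inf_{f\in\mathcal F}[\mathcal R(f)-\mathcal R(f^*)].$$

**Proof.** For every $f\in\mathcal F$, we have $\mathcal R(\hat f)-\mathcal R(f)\le(\mathcal R-\mathcal R_n)(\hat f)+(\mathcal R_n-\mathcal R)(f)$. ∎

For our two classes, the last term is at most $\lambda\inf_f\|f-f^*\|_S$ whenever $X\in S$ almost surely.

### 3.1 Approximation error

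**Theorem 5.** *Let $S\in\mathcal S(k,0)$, $L\ge1$, $G\ge3An(p+1)^3$ and $M=8\sqrt A\,p^2$. For every $f\in\mathcal H^\zeta$,*

$$\inf_{g\in\mathcal F^\sharp}\|f-g\|_S\le a_J+\sum_{j=0}^Ja_j(2^{jk}/n)^{1/2}.$$

The proof applies Bernstein's classical argument for absolute convergence of Fourier series to Walsh series, followed by Maurey's sampling method (Barron, 1993). Parities are computed by zigzag ridge functions, as in Ardeshir et al. (2023).

**Theorem 6.** *Let $S\in\mathcal S(D,4)$ and $N\ge2$. If*

$$G\ge N^C,\qquad L\ge C\sqrt{\log N},\qquad M\ge e^{C\sqrt{\log N}}N^{(D/2-\zeta)_+},$$

*then $\inf_{g\in\mathcal F^\circ}\|f-g\|_S\le CN^{-\zeta}$ for every $f\in\mathcal H^\zeta$.*

Here a fine pattern is written as an average of coarse patterns multiplied by periodic signs, using small-coefficient expansions of the type introduced by Kashin (1977). Signs at scale $R$ cost $R^{-2}$, and they are weighted by the square root of the number of occupied cells in a cube of side $R$. These factors cancel when that number scales as $R^4$.

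### 3.2 Statistical error

For a function class $\mathcal G$, let $K(\mathcal G)$ be the least $K$ such that

$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\epsilon_it_ig(z_i)\Big|\le K\Big(\sum_it_i^2\Big)^{1/2}$$

for all finite families of points $z_i$ and weights $t_i>0$. This quantity is subadditive under sums of classes. Composition with $\lambda$-Lipschitz maps that vanish at zero, and may depend on $z$, multiplies it by at most $2\lambda$ (Ledoux and Talagrand, 1991, Theorem 4.12).

For scalar networks on $[0,1]^q$,

$$K(\mathcal F(G,L,M))\le2M\sqrt{L+2+\log(q+1)}.\tag{3}$$

Indeed, these are bias-free networks of the input $(x,1)$. By homogeneity, (3) is Theorem 2 of Golowich et al. (2018) applied to the inputs $t_i(x_i,1)$.

**Theorem 7.** *Let $\mathcal G$ be separable in the uniform norm, with $|g|\le B$ for all $g\in\mathcal G$ and $K(\mathcal G)\le K$. Under the mixing condition of Assumption 2,*

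$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^ng(Z_i)-\mathbb Eg(Z)\Big|\le C_{b,\bar\beta}\,B\Big(\frac{K^2}{B^2n}\Big)^h\log n.$$

The proof doubles the block length repeatedly and uses the maximal coupling of Goldstein (1979). This coupling was applied to empirical processes by Rio; see Rio (2017).

### 3.3 Oracle inequalities with over-parameterization

Define

$$\rho^*=\min\{h,\zeta/k\},\qquad\rho(D)=\min\Big\{h,\ \frac{\zeta}{D+\zeta(1/b-1)_+}\Big\}.$$

**Theorem 8 (Oracle inequality on arbitrary supports).** *Suppose that Assumption 2 holds and $X\in S\in\mathcal S(k,0)$. Take $J=\lfloor k^{-1}\log_2n\rfloor$ and $M=8\sqrt A\,p^2$. For every depth $L\ge1$ and every width $G\ge3An(p+1)^3$,*

$$\mathbb E\mathcal R(\hat f_n^\sharp)-\mathcal R(f^*)\le C\lambda\sqrt A\,d^{r+2}(\log n)^5\sqrt{L+\log(dn)}\;\,n^{-\rho^*},$$

*where $C$ depends only on $\zeta,k,b,\bar\beta$.*

**Theorem 9 (Oracle inequality for the plain class).** *Suppose that Assumption 2 holds and $X\in S\in\mathcal S(k,s)$, with $k\le d$. There are constants $C_1,C_2$ with the following property. If*

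$$G\ge n^{C_1},\qquad L\ge C_1\sqrt{\log n},\qquad M=e^{C_1\sqrt{\log n}}\,n^{\rho(D)(D/2-\zeta)_+/\zeta},$$

*then*

$$\mathbb E\mathcal R(\hat f_n^\circ)-\mathcal R(f^*)\le\lambda\sqrt L\,e^{C_2\sqrt{\log n}}\,n^{-\rho(D)}.$$

Under the distributional hypotheses of Feng et al., these theorems replace their exponent $\zeta/(2\zeta+2k+2)$ by $\min\{1/2,\zeta/k\}$ and $\min\{1/2,\zeta/\max\{k,4\}\}$, respectively. Both are strictly larger for every $\zeta>0$ and $k\ge1$.

### 3.4 Optimality and the two thresholds

Take the absolute loss. Let $\mathcal E_n(\tilde f)$ be the supremum of the expected excess risk of an estimator $\tilde f$, over all processes that satisfy Assumption 2 and have covariates in some $S\in\mathcal S(k,s)$.

Call a sequence of architectures *wide* if $G\ge n^C$ for a sufficiently large constant $C$, and $\log n\le L\le n^{o(1)}$.

**Theorem 10.** *Let $k\le d$.*

(i) *Every estimator satisfies $\mathcal E_n(\tilde f)\ge cn^{-\rho^*}$.*

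(ii) *Let $k\ge4$ and $D_-=k+2\Delta/(4+s)$. For wide architectures and every deterministic choice of $M=M_n$,*

$$\mathcal E_n(\hat f_n^\circ)\ge n^{-\rho(D_-)-o(1)}.$$

Part (i) shows that Theorem 8 is minimax up to logarithms for polylogarithmic depth. Comparing the exponents in Theorems 9 and 10 gives the following.

**Corollary 11.** *Consider wide architectures and the best deterministic $M$.*

- *If $4\le s\le k\le d$, then $\mathcal E_n(\hat f_n^\circ)=n^{-\rho(k)+o(1)}$ for all $\zeta,b>0$.*
- *If $2\zeta<k$ and $4\le k<d$, then $\hat f_n^\circ$ attains the minimax exponent if and only if $s\ge4$ and $b\ge1$.*

Approximation lower bounds from Rademacher complexity appear in Jiao et al. (2023). To treat every $s<4$, we apply that idea to increments within small clusters. We combine it with the fact, due to Nakhleh and Nowak (2026), that depth does not increase second-order variation along a line.

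## 4 Applications in Reinforcement Learning

Consider Algorithm 1 of Feng et al. (2023), with discount $\gamma$ and rewards rescaled to $[0,1-\gamma]$. Iteration $t$ uses an independent stationary batch of $n$ transitions. It computes $\widehat Q_t$ by least squares, with the state–action pairs as covariates and $R_i+\gamma\max_{a}\widehat Q_{t-1}(X_i',a)$ as responses. Let $\mu$ be the state–action law and $\mathcal T^*$ the optimal Bellman operator.

**Theorem 12.** *Suppose that $\mu$ is carried by $S\in\mathcal S(k,0)$, each batch has mixing exponent $b\ge1$, and $\mathcal T^*\widehat Q_{t-1}\in\mathcal H^\zeta$. Use $\mathcal F^\sharp$ with $J=\lfloor(k+2\zeta)^{-1}\log_2n\rfloor$ and with $G,L,M$ as in Theorem 5. Then*

$$\mathbb E\|\widehat Q_t-\mathcal T^*\widehat Q_{t-1}\|_{L^2(\mu)}^2\le C\sqrt L\,(\log n)^6\,n^{-\min\{2\zeta/(2\zeta+k),\,1/2\}}.$$

Under their concentrability condition, Proposition 19 of Feng et al. bounds the policy error by a multiple of the largest expected $L^2(\mu)$ residual, plus a term that decays geometrically in the number of iterations. The exponent $\zeta/(4\zeta+2d+2)$ in their Theorem 23 therefore becomes $\min\{\zeta/(2\zeta+k),1/4\}$.

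## 5 Conclusion

With two fixed maps at the input and the output, the constraint (1) gives minimax rates for Lipschitz losses at arbitrary width, on arbitrary supports and under any polynomial mixing rate. Without those maps, optimality is governed by the thresholds $s=4$ and $b=1$.

Some questions remain. For $s<4$, we do not determine the exact exponent of the plain estimator. When $k\ge4$, we only place its excess dimension between $\Delta/4$ and $\Delta$. Our minimal widths exceed those of Feng et al. For the squared loss our rate stops at $n^{-1/2}$, so Yang and Zhou (2024) and Kohler et al. (2026) remain stronger in their settings when $\zeta>k/2$. We do not address computation or data-driven tuning.

## Appendix A. Proofs

### A.1 Proof of Theorem 5

**Step 1: Taylor increments.** Put $\bar x=x^{[J']}$. Let $P_j$ be the degree-$r$ Taylor polynomial of $f$ at $x^{[j]}$, and let $P_{-1}=0$. For $j\ge0$ and $|\alpha|\le r$, Taylor's formula gives

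$$|\partial^\alpha(f-P_j)(y)|\le\frac{d^{r-|\alpha|}}{(r-|\alpha|)!}\|y-x^{[j]}\|_\infty^{\zeta-|\alpha|}.\tag{4}$$

The choice of $J'$ gives $|f(x)-f(\bar x)|\le d^r2^{-J\zeta}$. Hence $|f(x)-P_J(\bar x)|\le a_J$.

With $u_j=2^j(\bar x-x^{[j]})\in[0,1]^d$, we have

$$(P_j-P_{j-1})(\bar x)=\sum_{|\alpha|\le r}y_{j,\alpha}u_j^\alpha,\qquad y_{j,\alpha}=\frac{2^{-j|\alpha|}}{\alpha!}\,\partial^\alpha(f-P_{j-1})(x^{[j]}).$$

Each $y_{j,\alpha}$ depends only on the level-$j$ cell of $x$. For $j\ge1$, (4) and the identity $\sum_{|\alpha|=i}1/\alpha!=d^i/i!$ show that

$$\sum_\alpha\|y_{j,\alpha}\|_\infty\le\frac{(2d)^r}{r!}2^{-j\zeta}\le a_j.$$

For $j=0$ the sum is at most $\sum_{i\le r}d^i/i!\le a_0$.

Set $y_{j,\alpha}$ to zero on the cells that miss $S$. Regard

$$F_j=a_j^{-1}2^{-jk/2}\sum_\alpha y_{j,\alpha}u_j^\alpha$$

as a function of $e(x)\in\{0,1\}^p$. Then $|2^{jk/2}F_j|\le1$, and $\sum_ja_j2^{jk/2}F_j=P_J(\bar x)$ on $S$.

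**Step 2: Walsh norms.** Let $\|F\|_{\mathrm W}$ be the $\ell^1$ norm of the coefficients of $F$ in the basis of parities $(-1)^{\sum_{i\in I}e_i}$. This norm is submultiplicative. A single digit has norm one, so every coordinate of $u_j$ has norm at most one.

The function $y_{j,\alpha}$ depends on $dj$ digits. By Cauchy–Schwarz and Parseval,

$$\|y_{j,\alpha}\|_{\mathrm W}\le\Big(\sum_{\text{level-}j\text{ cells}}y_{j,\alpha}^2\Big)^{1/2}\le\sqrt A\,2^{jk/2}\|y_{j,\alpha}\|_\infty.$$

Thus $\|F_j\|_{\mathrm W}\le\sqrt A$.

**Step 3: The network.** The function $F_j$ is the expectation of a random signed parity multiplied by $\|F_j\|_{\mathrm W}$. Average $\lceil2An(p+1)\rceil$ independent copies. By Hoeffding's inequality, the error exceeds $n^{-1/2}$ somewhere on $\{0,1\}^p$ with probability at most $2^{p+1}e^{-(p+1)}<1$. Fix an average $\psi_j$ with uniform error at most $n^{-1/2}$.

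With $t=p^{-1}\sum_{i\in I}e_i$, the parity of $I$ equals

$$1-2p\,\sigma(t)+4p\sum_{i=1}^{p-1}(-1)^{i+1}\sigma(t-i/p),$$

which belongs to $\mathcal F(p+1,1,8p^2)$. Since $J+1\le p$, Lemma 1 gives $(\psi_0,\dots,\psi_J)\in\mathcal F(G,L,M)$. The claim follows because $\chi$ is 1-Lipschitz and fixes $[-1,1]$. ∎

### A.2 Proof of Theorem 6

**Lemma 13.** *Fix $w\in\mathbb N$ and $C^2$ functions $\varphi_1,\dots,\varphi_d$ that are bounded by one and supported in $[0,w]$. Let $S\in\mathcal S(D,4)$, $N\ge2$, $0\le j\le\log_2N$, $0<\delta<1$, and $|y_m|\le1$ for $m\in\mathbb Z^d$. Then*

$$\sum_my_m\prod_{l=1}^d\varphi_l(2^jx_l-m_l)$$

*is approximated within $\delta$ on $S$ by a member of*

$$\mathcal F\big((N/\delta)^C,\ C\sqrt{\log N},\ e^{C\sqrt{\log N}}2^{jD/2}\big).$$

*Here $C$ may also depend on $w$ and the $\varphi_l$.*

**Proof.**

**Step 1: Colouring.** Choose integers $0=j_0<\dots<j_T=j$ such that $T$ and all gaps $j_t-j_{t-1}$ are at most $\lceil\sqrt j\rceil$. Only indices $m\in\{-w,\dots,2^j\}^d$ matter. Define ancestors and boxes by

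$$m^{(t)}=\lfloor2^{j_t-j}m\rfloor,\qquad Q_t(a)=2^{-j_t}(a+[0,w]^d).$$

Since $w\ge1$, we have $Q_t(m^{(t)})\subset Q_{t-1}(m^{(t-1)})$.

Colour $m$ by the residues modulo $w+2$ of all coordinates of $m^{(0)},\dots,m^{(T)}$. There are at most $C^{T+1}$ colours, and each colour class is a product $\Gamma^1\times\dots\times\Gamma^d$.

Fix a colour. Let $\Gamma_t$ consist of the ancestors $m^{(t)}$ of those indices of this colour for which $Q_T(m)$ meets $S$. We may assume that these sets are nonempty. Then $\Gamma_0$ is a singleton, because $m^{(0)}\in\{-w,\dots,1\}^d$.

**Step 2: An exact lookup network.** For $y:\Gamma_t\to\mathbb R$ and $i\le t$, let $\mu_i(y)$ be the largest Euclidean norm of $y$ on the descendants of one element of $\Gamma_i$. We claim that some network equals $y_a$ on $Q_t(a)$ for all $a\in\Gamma_t$, and has depth $dt+1$, width at most $C^t2^{(4d+1)j_t}$ and norm at most

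$$C^t\Big(\mu_0(y)+\sum_{i=1}^t4^{j_i}\mu_{i-1}(y)\Big).\tag{5}$$

For $t=0$, take a constant. For $t\ge1$, put $R=2^{j_t-j_{t-1}}$. One bit of a random polynomial of degree at most three over the field with $R$ elements gives four-wise independent uniform signs indexed by $\{0,\dots,R-1\}$, on a space of size $R^4$. Take $d$ independent copies $\theta=(\theta_1,\dots,\theta_d)$, and set $H_\theta(q)=\prod_l\theta_l(q_l)$. For every real array $z$,

$$\mathbb E_\theta\Big|\sum_qz_qH_\theta(q)\Big|\ge3^{-d/2}\|z\|_2.\tag{6}$$

For $d=1$, the sum $U$ satisfies $\mathbb EU^4\le3(\mathbb EU^2)^2$, and (6) follows from Hölder's inequality. The general case follows one coordinate at a time, using $\mathbb E\|(U_i)_i\|_2\ge\|(\mathbb E|U_i|)_i\|_2$.

Extend $y$ by zero to missing children, and fix $a\in\Gamma_{t-1}$. By (6), the functional $\sum_qz_qH_\theta(q)\mapsto\sum_qz_qy_{Ra+q}$ is bounded on a subspace of $L^1$. Hahn–Banach gives numbers $c_a(\theta)$ with

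$$y_{Ra+q}=\mathbb E_\theta[c_a(\theta)H_\theta(q)],\qquad|c_a(\theta)|\le3^{d/2}\|(y_{Ra+q})_q\|_2.$$

Consequently $\mu_i(c(\theta))\le3^{d/2}\mu_i(y)$ for $i<t$, and $|c_a(\theta)|\le B:=3^{d/2}\mu_{t-1}(y)$. Let $\phi_\theta$ be the network that the induction hypothesis provides for $c(\theta)$.

For each $l$, the intervals $2^{-j_t}[m_l,m_l+w]$ with $m\in\Gamma_t$ are identical or disjoint. Hence some function $g_{l,\theta}(x_l)$, bounded by one and piecewise linear with knots in $2^{-j_t}\mathbb Z\cap[-w,w+1]$, equals $\theta_l(m_l\bmod R)$ on each of them. It has $O(2^{j_t})$ slope changes of size $O(2^{j_t})$, so it lies in $\mathcal F(C2^{j_t},1,C4^{j_t})$.

For $|c|\le B$ and $g=\pm1$, we have $cg=|c+Bg|-B$. Starting from $\phi_\theta$, apply the maps $\phi\mapsto|\phi+Bg_{l,\theta}|-B$ for $l=1,\dots,d$, and then average over $\theta$. The result equals $y_m$ on $Q_t(m)$.

Each of the $d$ maps doubles the norm and adds at most $CB4^{j_t}$ to it. It also adds one layer and increases the width by at most $C2^{j_t}$. Averaging preserves the norm bound and multiplies the width by $R^{4d}$. This proves the claim.

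**Step 3: Counting.** Apply the claim with $t=T$ to the given coefficients, and call the network $\phi$. A box $Q_i(a)$ meets a bounded number of level-$j_i$ cells. A level-$j$ cell meets a bounded number of boxes $Q_T(m)$. Thus $\mu_i(y)^2\le C2^{Dj-4j_i}$, and (5) is at most

$$C^{T+1}2^{jD/2}\Big(1+\sum_{i=1}^T4^{j_i-j_{i-1}}\Big)\le e^{C\sqrt{\log N}}2^{jD/2}.$$

**Step 4: Inserting the bumps.** Put $U_l(x_l)=\sum_{m_l\in\Gamma^l}\varphi_l(2^jx_l-m_l)$. The summands have disjoint supports. If $x\in S$ and $\prod_lU_l(x_l)\ne0$, then $x$ lies in exactly one box of this colour, and the index of that box belongs to $\Gamma_T$. So on $S$ the contribution of this colour equals $\chi(\phi)\prod_lU_l$.

We have $|U_l|\le1$ and $|U_l'|+|U_l''|\le C4^j$. The linear interpolant of $U_l$ on $[0,1]$ with mesh $1/K$ is therefore bounded by one, belongs to $\mathcal F(K+1,1,C4^j)$, and has error at most $C4^jK^{-2}$.

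Multiply these interpolants and $\chi(\phi)$ using Lemma 1(c), noting that $4^j\le2^{jD/2}$. Finally sum over the colours, taking $K$ to be a sufficiently large fixed power of $N/\delta$, rounded up. ∎

To prove Theorem 6, expand $f$ in sufficiently smooth, compactly supported tensor-product wavelets (Meyer, 1992, Chapters 3 and 6). The series converges uniformly. Its $j$th level consists of at most $2^d$ sums of the form in Lemma 13, each multiplied by $C2^{-j\zeta}$.

The levels $j>\log_2N$ contribute at most $CN^{-\zeta}$. Approximate the remaining sums with $\delta=N^{-\zeta}$. The total error is at most $CN^{-\zeta}$, and the total norm is at most

$$e^{C\sqrt{\log N}}\sum_{j\le\log_2N}2^{j(D/2-\zeta)}\le e^{C'\sqrt{\log N}}N^{(D/2-\zeta)_+}.$$

Applying $\chi$ does not increase the error. ∎

### A.3 Proof of Theorem 7

For a signed measure $\nu$, write $\|\nu\|=\sup_g|\int g\,d\nu|$. Let $P$ be the law of $Z_1$, and put $\Sigma_a=\sum_{i\le a}(\delta_{Z_i}-P)$.

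Suppose first that $n$ is a power of two. For dyadic $a\le n$, let $U(a)$ be the expected norm of a sum of $n/a$ independent copies of $\Sigma_a$. Symmetrization gives $U(1)\le2K\sqrt n$. We must bound $U(n)$.

The maximal coupling (Goldstein, 1979; Rio, 2017, Theorem 5.1) provides a copy $(Z_t')_{t\ge1}$ of the process that is independent of $Z_1,\dots,Z_a$ and satisfies

$$\mathbb P(Z_i'\ne Z_{a+i}\text{ for some }i\ge t)\le\beta_t\qquad\text{for all }t\ge1.$$

Thus $\Sigma_{2a}$ is the sum of two independent copies of $\Sigma_a$ and the centred measure $\Xi=\sum_{t\le a}(\delta_{Z_{a+t}}-\delta_{Z_t'})$. The number $V$ of nonzero terms in $\Xi$ satisfies

$$\mathbb EV\le\sum_{t\le a}\beta_t,\qquad\mathbb EV^2\le2\sum_{t\le a}t\beta_t.$$

Take $n/(2a)$ independent copies of this construction. Then $U(2a)\le U(a)+\mathbb E\|\sum_i\Xi_i\|$. We bound the last term in two ways.

First, $\|\Xi_i\|\le2BV_i$. Second, symmetrization bounds the term by $2\mathbb E\|\sum_i\epsilon_i\Xi_i\|$. Given the data, $\Xi_i$ is $V_i$ times an average of measures $\delta_z-\delta_{z'}$. Jensen's inequality and the definition of $K$ therefore give

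$$\mathbb E_\epsilon\Big\|\sum_i\epsilon_i\Xi_i\Big\|\le2K\Big(\sum_iV_i^2\Big)^{1/2}.$$

Summing over $a$, we obtain

$$\mathbb E\|\Sigma_n\|\le2K\sqrt n+\sum_{\text{dyadic }a<n}\min\Big\{4K\Big(\frac na\sum_{t\le a}t\beta_t\Big)^{1/2},\ \frac{Bn}a\sum_{t\le a}\beta_t\Big\}.\tag{7}$$

For general $n$, split the sample into segments whose lengths $n'$ are distinct powers of two. The bound for a segment is at most $\sqrt{n'/n}$ times the right side of (7). Hence (7) holds for all $n$ with an extra factor 4.

If $b\ge1$, each summand is at most $CK\sqrt n$, which proves the claim. If $b<1$, put $\vartheta=K/(B\sqrt n)$. The claim is trivial for $\vartheta>1$. Otherwise (7), divided by $Bn$, is at most

$$C\vartheta+C\sum_{\text{dyadic }a}\min\{\vartheta a^{(1-b)/2},a^{-b}\}\le C\vartheta^{2b/(1+b)},$$

as one sees by splitting the sum at $a=\vartheta^{-2/(1+b)}$. ∎

### A.4 Proofs of Theorems 8, 9 and 12

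Consider the digit class with $2^{Jk}\le n$. Put

$$K_0=2M\sqrt{L+2+\log(p+1)},\qquad\delta_J=n^{-h}\max\{1,2^{J(kh-\zeta)}\}.$$

Since $2h\le1$,

$$\sum_{j\le J}a_j(2^{jk}/n)^{1/2}\le\sum_{j\le J}a_j\big(2^{j\max\{k,2\zeta\}}/n\big)^h\le3d^r(J+1)\delta_J.\tag{8}$$

Let $f_j$ be the inner sum in (2) restricted to indices at most $j$, and let $f_{-1}=0$. The centred loss is the sum over $j$ of

$$g_j(x,y)=\ell(\chi(f_j(x)),y)-\ell(\chi(f_{j-1}(x)),y).$$

The class of all $g_j$ is bounded by $\lambda a_j$. By (3) and contraction, its constant $K$ is at most

$$C\lambda K_0\sum_{i\le j}a_i2^{ik/2}\le C\lambda K_0(J+1)\,a_j2^{j\max\{k/2,\zeta\}}.$$

Apply Theorem 7 for each $j$, and use (8). This gives

$$\mathbb E\sup_{\mathcal F^\sharp}|\mathcal R_n-\mathcal R|\le C_{b,\bar\beta}\,\lambda K_0d^r(J+1)^2\delta_J\log n.\tag{9}$$

**Theorem 8.** Here $\delta_J\le n^{-\rho^*}$ and $a_J\le3d^r2^\zeta n^{-\zeta/k}$. Moreover $p\le C_{\zeta,k}\,d\log n$. Combine Lemma 4, Theorem 5, (8) and (9). ∎

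**Theorem 9.** Lemma 4, Theorem 6, (3) and Theorem 7 bound the expected excess risk by

$$C\lambda\big[N^{-\zeta}+(M^2L/n)^h\log n\big].$$

Take $N=2n^{\rho(D)/\zeta}$. Since $1/h-2=(1/b-1)_+$, we have $(N^{(D-2\zeta)_+}/n)^h\le Cn^{-\rho(D)}$. ∎

**Theorem 12.** Condition on the earlier batches. The responses lie in $[-1,1]$, so the squared loss is 4-Lipschitz. Its excess risk is $\|Q-\mathcal T^*\widehat Q_{t-1}\|_{L^2(\mu)}^2$, so the approximation error enters Lemma 4 squared. Now $h=1/2$, and both $a_J^2$ and $\delta_J$ are at most $Cn^{-\min\{2\zeta/(2\zeta+k),1/2\}}$. Apply Theorem 5, (8) and (9). ∎

### A.5 Proof of Theorem 10

We use two constructions.

**Regular sets.** Let $S_v$ consist of the points whose digit $x_{l,i}$ vanishes unless $i\le v$ and $l\le\lfloor ki\rfloor-\lfloor k(i-1)\rfloor$. This set has $2^{\lfloor kv\rfloor}$ points, is $2^{-v}$-separated, and belongs to $\mathcal S(k,k)\subset\mathcal S(k,s)$. By summing disjoint smooth bumps, any function bounded by $c_02^{-v\zeta}$ on a $2^{-v}$-separated set extends to a member of $\mathcal H^\zeta$.

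**Slow chains.** Let $b<1$, $a\ge1$ and $q=a^{-b}/2$. Given a state $z_0$ and a finitely supported law $P'$ on other states, put $P=(1-q)\delta_{z_0}+qP'$. Start a chain from $P$. At each step, redraw the state from $P$ with probability $1/a$, and otherwise keep it. This stationary Markov chain satisfies

$$\beta_t=(1-1/a)^t\sum_zP(z)(1-P(z))\le a^{-b}e^{-t/a}\le t^{-b}.$$

**Proof of (i).** There are three bounds to prove.

First take the least $v$ with $|S_v|\ge2n$. Use independent uniform covariates on $S_v$ and set $Y=f^*(X)$, where $f^*$ has independent random values $\pm c_02^{-v\zeta}$. Each point is unobserved with probability at least $1/2$. This gives the bound $cn^{-\zeta/k}$.

Next take $X=0$ and independent Bernoulli responses with parameter $1/2\pm c/\sqrt n$. The two sample laws have total variation distance at most $1/2$, and the medians are $0$ and $1$. For any prediction, the two excess risks sum to at least $2c/\sqrt n$. This gives $cn^{-1/2}$.

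Finally let $b<1$. Take two points $x_0,x_1$ of $S_{\lceil1/k\rceil}$, and use the slow chain with $a^{1+b}=n$, $z_0=(x_0,0)$ and $P'=\delta_{(x_1,\pm c)}$. With probability at least $1/4$, all observations equal $z_0$ and reveal nothing about the sign. This gives a constant multiple of $q=n^{-b/(1+b)}/2$. ∎

Part (ii) rests on two lemmas. Assume from now on that $k\ge4$.

**Lemma 14 (Large norms overfit).** *For wide architectures, $\mathcal E_n(\hat f_n^\circ)\ge n^{-o(1)}\min\{1,M^2/n\}^h$.*

**Proof.** Apply Lemma 13 with $N=n$, $w=2$ and $\varphi_l(1)=1$. It shows that, for $2^v\le n$, every function $S_v\to[-1,1]$ is approximated within $1/(2n)$ by a network of norm $\Lambda2^{kv/2}$, where $\Lambda=e^{C\sqrt{\log n}}$.

If $M<\Lambda2^{k/2}$, the claim follows from (i). Otherwise take the largest $v$ with $\Lambda2^{kv/2}\le M$ and $2^{kv}\le c_1n$, where $c_1$ is a small constant. Then $m=|S_v|\ge n^{-o(1)}\min\{M^2,n\}$.

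We use responses in $\{0,1\}$. Put $T_x=\sum_i\mathbf 1\{X_i=x\}(2Y_i-1)$. The empirical risk of $\hat f_n^\circ$ is within $1/(2n)$ of the minimum over all functions on $S_v$. If $T_x\ge1$, the point $x$ contributes at least $(1-\hat f_n^\circ(x))/n$ to this gap. Therefore

$$T_x>0\quad\Longrightarrow\quad\hat f_n^\circ(x)\ge1/2.\tag{10}$$

*Case $b\ge1$.* Use independent observations. Let $X$ be uniform on $S_v$, and let $Y$ be an independent Bernoulli variable with parameter $1/2-\vartheta$, where $\vartheta=\frac14\sqrt{m/n}$. Then $f^*=0$, and the excess risk of $f$ is at least $2\vartheta\,\mathbb E|f(X)|$.

The summands of $T_x$ have mean $-2\vartheta/m$, variance at least $1/(2m)$ and third absolute central moment at most $8/m$. If $c_1$ is small, the Berry–Esseen theorem gives $\mathbb P(T_x>0)\ge1/10$. By (10), the expected excess risk is at least $\vartheta/10$.

*Case $b<1$.* Use the slow chain with $a^{1+b}=n/(m-1)$ and $z_0=(x_0,0)$, where $x_0\in S_v$. Under $P'$, let $X$ be uniform on $S_v\setminus\{x_0\}$, and let $Y$ be an independent Bernoulli variable with parameter $1/3$. Then $f^*=0$, and the excess risk of $f$ is at least $\mathbb E|f(X)|/3$.

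For $x\ne x_0$, each step redraws $(x,1)$ with probability $1/(6n)$ and $(x,0)$ with probability $1/(3n)$. Consider the event that the chain starts at $z_0$, redraws $(x,1)$ exactly once and never redraws $(x,0)$. It shows that

$$\mathbb P(T_x>0)\ge\frac12\cdot\frac{n-1}{6n}\Big(1-\frac1{2n}\Big)^{n-2}\ge\frac1{48}.$$

By (10), the expected excess risk is at least $cq\ge c'(m/n)^h$. ∎

**Lemma 15 (Small norms underfit).** *For all large $v$, the condition*

$$1\le M\le\frac{c\,2^{v(D_-/2-\zeta)}}{L\sqrt v}$$

*implies that there are $S\in\mathcal S(k,s)$, a law $\nu$ on $S$ and $f^*\in\mathcal H^\zeta$ with $\inf_{f\in\mathcal F^\circ}\|f-f^*\|_{L^1(\nu)}\ge c2^{-v\zeta}$.*

**Proof.** Put $a=c_02^{-v\zeta}$. If $\Delta=0$, let $\nu$ be uniform on $S_v$. By (3) and contraction, some choice of signs satisfies

$$\sup_{f\in\mathcal F^\circ}\frac1{|S_v|}\sum_x\epsilon_xf(x)\le CM\sqrt L\,2^{-kv/2}\le a/2.$$

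Then $f^*(x)=a\epsilon_x$ has the required property. We may therefore assume that $s<4\le k<d$.

**Step 1: The support.** Put $u=\lceil v(d-k)/(d-s)\rceil$, so that $u<v$ for large $v$. Put $e_i=\lfloor si/4\rfloor$. Call the digit $x_{l,i}$ *free* in either of two cases:

- $i\le u$, $l\le4$ and $e_i>e_{i-1}$;
- $u<i\le v$.

Let $S$ consist of the points all of whose other digits vanish.

For $i\le v$, the number $F(i)$ of free digits up to level $i$ satisfies $si-4\le F(i)\le ki$. The upper bound is clear for $i\le u$. It holds at $i=v$ by the choice of $u$, and in between by linearity. Also $F(v)\ge kv-d-4$. Hence $S\in\mathcal S(k,s)$, and $m=|S|$ is of order $2^{kv}$.

Write $\pi x=x^{[u]}$ and $B=\pi S$. Then $B\subset S\cap([0,1]^4\times\{0\})$ and $|B|\le m/2$. For a function $g$, put $\partial g=g-g\circ\pi$ on $S$.

**Step 2: Regularity of networks.** Let $\mathcal B_0$ be the affine functions whose coefficients have $\ell^1$ norm at most one. Define

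$$\mathcal B_{t+1}=\operatorname{conv}\{\pm\sigma(g):g\in\mathcal B_t\},\qquad\mathcal B=\bigcup_t\mathcal B_t.$$

Each $\mathcal B_t$ contains the constant one. Lemma 1(a) and the identity $\chi(y)=\sigma(y+1)-\sigma(y-1)-1$ give $\mathcal F^\circ\subset5M\mathcal B_{L+1}$.

Every $g\in\mathcal B$ is bounded by one on the cube and is 1-Lipschitz for $\|\cdot\|_\infty$. In particular, $|\partial g|\le2^{-u}$.

Moreover, along any axis-parallel line the derivative of $g$ has total variation at most 2. To see this, let $V(g)$ be the variation of the sequence of slopes along the line, with a zero added at each end. This is a seminorm, and it is at most 2 on $\mathcal B_0$. It remains to check that $V(\sigma(g))\le V(g)$.

On each maximal interval where $g<0$, applying $\sigma$ replaces a run of slopes by zero. If the interval is bounded, the run changes sign, so a zero can be inserted into it without changing the variation. If the interval is unbounded, the run is already next to a zero. In both cases, deleting the original entries of the run cannot increase the variation.

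**Step 3: Gaussian width on the base.** Give functions on $S$ the normalized Euclidean norm. With independent standard Gaussians $\xi_x$, put

$$\mathfrak w(\mathcal A)=\mathbb E\sup_{g\in\mathcal A}m^{-1/2}\sum_{x\in S}\xi_xg(x).$$

This functional is subadditive. It is unchanged by translation, reflection and taking convex hulls. By the Sudakov–Fernique inequality, 1-Lipschitz maps do not increase it. By Gaussian concentration, sets contained in the centred ball of radius $R$ satisfy

$$\mathfrak w(\mathcal A_1\cup\dots\cup\mathcal A_K)\le\max_i\mathfrak w(\mathcal A_i)+R\sqrt{2\log K}.\tag{11}$$

For $i\le u$, interpolate the restriction of $g$ to $[0,1]^4\times\{0\}$ multilinearly on the mesh $2^{-i}$. Let $I_ig(x)$ be the value of this interpolant at $\pi x$. Then $I_ug=g\circ\pi$, and for $i<u$,

$$I_{i+1}g-I_ig=\sum_{Q,z}c_{Q,z}(g)\phi_{Q,z}.$$

Here $Q$ runs over the $2^{4e_i}$ level-$i$ cells of $[0,1]^4$ that meet $B$, and $z$ runs over the $3^4$ nodes of the finer mesh in $\overline Q$. The function $\phi_{Q,z}$ is the nodal basis function restricted to $Q$ and composed with $\pi$, so its norm is at most $2^{-2e_i}$. The coefficient $c_{Q,z}(g)$ is the error of the coarser interpolant at $z$.

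Interpolate one coordinate at a time. This bounds $|c_{Q,z}(g)|$ by $2^{-i}$ times the summed variation of the derivative of $g$ along the $4\cdot27$ open axis-parallel segments that cross $\overline Q$ through its nodes. In each direction, the occupied cells form $2^{3e_i}$ rows. Corresponding segments within a row are disjoint and lie on one line. By Step 2,

$$\sum_{Q,z}|c_{Q,z}(g)|\le C2^{-i+3e_i}\qquad(g\in\mathcal B).$$

Applying (11) to the singletons $\{\pm\phi_{Q,z}\}$ gives

$$\mathfrak w\{I_{i+1}g-I_ig:g\in\mathcal B\}\le C\sqrt v\,2^{-i+e_i}\le C\sqrt v\,2^{-(1-s/4)i}.$$

Because $s<4$, these bounds are summable. Put

$$i_0=\lfloor4u/(4+s)\rfloor,\qquad\eta=2^{-u(4-s)/(4+s)},\qquad\tau_g=g\circ\pi-I_{i_0}g.$$

Summing over $i_0\le i<u$, we get

$$\mathfrak w\{\tau_g:g\in\mathcal B\}\le C\sqrt v\,\eta.\tag{12}$$

**Step 4: Passing through the layers.** Put $w_t=\mathfrak w\{\partial g:g\in\mathcal B_t\}$. By (11), $w_0\le C2^{-u}\le C\eta$.

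The function $I_{i_0}g$ is determined by at most $16\cdot2^{si_0}$ nodal values in $[-1,1]$. By rounding these values, partition $\mathcal B_t$ into $K$ parts, with $\log K\le Cv2^{si_0}$, on each of which $I_{i_0}g$ is uniformly within $1/m$ of a fixed function $H$. On such a part,

$$\big|\partial\sigma(g)-[\sigma(H+\tau_g+\partial g)-\sigma(H+\tau_g)]\big|\le2/m.$$

By (12) and Sudakov–Fernique, the functions $\partial\sigma(g)$ from one part have width at most $w_t+C\sqrt v\,\eta+2m^{-1/2}$.

Now apply (11) to all parts and both signs, with $R=2^{-u}$, and take the convex hull. Since $2^{-u+si_0/2}\le\eta$ and $m^{-1/2}\le C\eta$, we obtain

$$w_{t+1}\le w_t+C\sqrt v\,\eta.$$

Thus $w_{L+1}\le CL\sqrt v\,\eta$.

**Step 5: The target.** Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. Also $m^{-1/2}\eta\le C2^{-vD_-/2}$, because $u(4-s)\ge v\Delta$. Hence some choice of signs satisfies

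$$\sup_{f\in\mathcal F^\circ}\frac1m\sum_{x\in S}\epsilon_x\,\partial f(x)\le CML\sqrt v\,2^{-vD_-/2}\le a/4.$$

Let $f^*=0$ on $B$ and $f^*(x)=a\epsilon_x$ on $S\setminus B$. Then $m^{-1}\sum_x\epsilon_x\,\partial f^*(x)\ge a/2$. Let $\nu$ be the average of the uniform laws on $S$ and on $B$. For every $f\in\mathcal F^\circ$,

$$2\|f-f^*\|_{L^1(\nu)}\ge\frac1m\sum_{x\in S}|\partial(f^*-f)(x)|\ge a/4.\qquad∎$$

**Proof of (ii).** If $\zeta\ge D_-/2$, then $\rho(D_-)=h$ and (i) suffices. Otherwise choose $v$ with $2^v$ of order $n^{\rho(D_-)/\zeta}$. Let $M_0$ be the upper limit in Lemma 15, which exceeds one for large $n$.

If $M\le M_0$, apply Lemma 15 to the larger class of norm $M_0$. Use independent observations with $X\sim\nu$ and $Y=f^*(X)$. The excess risk is then at least $cn^{-\rho(D_-)}$.

If $M>M_0$, apply Lemma 14. Since $M_0^2/n=n^{-\rho(D_-)/h-o(1)}$, it gives the bound $n^{-\rho(D_-)-o(1)}$. ∎
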